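# Optimal Multiple Testing for High-dimensional Thresholds with Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

To decide which covariates enter an individualized minimal clinically important difference, one must test all $d$ coefficients of a sparse linear threshold. The model is nonregular. A test of one coefficient that is valid for all $\ell_0$-smooth distributions cannot detect effects below $n^{-\ell_0/(2\ell_0+1)}$, even when the true distribution is infinitely smooth. We show that multiple testing escapes this limit. We determine, up to constants, the smallest effect size at which most of $m$ signals can be found with fewer than $k$ false discoveries, when errors must be controlled at smoothness $\ell_0$ and the true smoothness $\ell\ge\ell_0$ is unknown. The result covers the range from familywise error to false discovery rate. In explicit regimes it has three consequences. Familywise control costs no Bonferroni logarithm. Tolerating false discoveries lowers the boundary polynomially. Finally, false discovery rate control adapts fully to the unknown smoothness while remaining uniformly valid. A multiscale debiased test attains the boundary with no sparsity condition on the inverse Hessian.

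**Key Words:** false discovery rate; familywise error; honest adaptation; maximum score; minimax detection boundary.

## 1 Introduction

### 1.1 Motivation: Which Covariates Enter the iMCID?

The minimal clinically important difference is the least change in a patient-reported score that patients regard as an improvement (Jaeschke et al., 1989). Its individualized version, the iMCID, depends on a high-dimensional clinical profile.

Feng, Duan, Ning and Zhao (2024) model the iMCID as a sparse linear threshold and construct a test for one coefficient. Their work raises two further questions. First, their data analysis tests 160 coefficients with a Bonferroni correction, so the scientific product is a list of variables, whereas the theory concerns one hypothesis. Second, the best bandwidth depends on an unknown smoothness. Their selector tunes a kernel of fixed order, and the resulting test does not gain a faster rate when the distribution is smoother.

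This paper asks how small the effects on a reliable list can be, and what is lost by not knowing the smoothness.

### 1.2 Problem Formulation

We observe $n$ independent copies $(x_i,y_i,z_i)$ of $(X,Y,Z)$. Here $X\in\mathbb R$ is the score change, $Y=\pm1$ records whether the patient feels improved, and $Z\in\mathbb R^d$ is the profile. For a known positive weight $w$, the iMCID is $\beta^{*T}Z$, where

$$\beta^*=\arg\min_b R(b),\qquad R(b)=\mathbb E\big[w(Y)\,1\{Y(X-b^TZ)<0\}\big].\tag{1}$$

No model for $Y$ is assumed. A special case, with constant $w$, is the binary response model $Y=\mathrm{sign}(X-\beta^{*T}Z+\varepsilon)$ with $\mathrm{Median}(\varepsilon\mid X,Z)=0$.

A procedure, possibly randomized, returns the set $\hat{\mathcal S}$ of indices $j$ for which $H_{0j}:\beta_j^*=0$ is rejected. Write

$$\mathrm{FD}=|\{j\in\hat{\mathcal S}:\beta^*_j=0\}|,\qquad \mathrm{TD}=|\{j\in\hat{\mathcal S}:\beta^*_j\ne0\}|.$$

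Section 3.1 defines a class $\mathcal P_0$ of distributions with sparsity at most $s$ and smoothness $\ell_0>1$. We call a procedure **$(k,\alpha)$-honest** if

$$\sup_{P\in\mathcal P_0}P(\mathrm{FD}\ge k)\le\alpha .\tag{2}$$

This is uniform control of the $k$-familywise error rate (Lehmann and Romano, 2005).

Let $\mathcal P(\ell,m,\tau)$ consist of the members of $\mathcal P_0$ that have smoothness $\ell\ge\ell_0$ and at least $m$ coefficients with $|\beta_j^*|\ge\tau$. The *detection boundary* is the order of the smallest $\tau$ for which an honest procedure makes nearly $m$ true discoveries throughout this class.

### 1.3 From One Coefficient to Many

In fixed dimension, the maximum score estimator of Manski (1975) converges at the cube-root rate (Kim and Pollard, 1990). Smoothing gives the rate $n^{-\ell/(2\ell+1)}$, which is optimal (Horowitz, 1992, 1993). Root-$n$ rates require further restrictions, as in Liu et al. (2026).

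Estimation in growing dimension is treated by Mukherjee et al. (2021), Feng, Ning and Zhao (2022) and Chen et al. (2024). The test of Feng et al. (2024) reaches Horowitz's rate for one coefficient when both $\beta^*$ and a decorrelation vector are sufficiently sparse. We know of no optimality theory for multiple testing in this model.

Such a theory exists for regular models (Fromont et al., 2016; Abraham et al., 2024). In a polynomially sparse Gaussian sequence, the boundary has order $\sqrt{\log d/n}$ under both familywise error and false discovery rate (FDR) control.

Honest inference on one nonparametric linear functional cannot adapt to smoothness (Low, 1997). Confidence balls and bands with average coverage can adapt over a limited range (Robins and van der Vaart, 2006; Cai et al., 2014). Closest in spirit to our work, Armstrong (2022) shows that certain FDR procedures remain valid with tests whose level holds only on average, and he notes that this may improve power in nonparametric problems; see also Barber and Samworth (2025). Those results concern validity. Ours determine how much power can be gained.

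### 1.4 Contributions

Put $a=\ell/(2\ell+1)$, $a_0=\ell_0/(2\ell_0+1)$ and $\epsilon_n=(s\log d/n)^{(2\ell_0-1)/(2\ell_0+1)}$. Our main result is that the detection boundary is

$$\boxed{\ \rho_n(k,m,\ell)=\frac1{\sqrt m}\Big(\frac{m\log d}{n}\Big)^{a}+\frac1{\sqrt k}\bigg\{\Big(\frac kn\Big)^{a}+\Big(\frac{k\wedge\sqrt m}{n}\Big)^{a_0}+\epsilon_n\bigg\}.\ }\tag{3}$$

The four terms are the costs of locating the signals, removing null variables from the list, verifying the smoothness, and handling the nuisance coefficients. The upper bound holds for the model-free parameter (1). The lower bound holds already in the binary response model with Gaussian covariates. There is no logarithmic gap between them.

Formula (3) has the following consequences, made precise in Section 4.

1. **Familywise control can be as cheap as one test.** With polylogarithmically many signals and a sufficiently sparse model, the boundary at $k=1$ is $n^{-a_0}$. A Bonferroni correction of any valid p-values needs $(\log d/n)^{a_0}$.
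2. **Tolerating false discoveries gives a polynomial gain.** An honest list can consist of effects so small that every valid p-value for each of them is uninformative.
3. **Honest adaptation is possible.** The numerator of the third term stops growing at $k=\sqrt m$. For example, if $\ell_0=2$ and $m\asymp s\ge n^{1/3}$, FDR control attains the same boundary as if $\ell$ were known.

The reason is that the smoothing bias at bandwidth $h$ has *Euclidean* norm $O(h^\ell)$ in every dimension. Any one coordinate can carry a bias of that size, but few can do so at once. Moreover, the norm of the bias over a long list is easier to estimate than the coefficients on the list.

### 1.5 Paper Structure and Notation

Section 2 describes the procedure and Section 3 states the bounds. Section 4 treats familywise error, FDR and adaptation. Section 5 gives confidence intervals for selected coefficients. The proofs are in the Supplement.

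We write $\|\cdot\|$ for the Euclidean or operator norm, $v_J$ for the restriction of $v$ to $J$, and $1_J$ for the indicator vector of $J$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the kernel and on the constants $M,\ell_0,\bar\ell,\nu$ of Section 3.1.

## 2 Methodology

### 2.1 Review of the Smoothed Surrogate Loss

For a kernel $K$ and a bandwidth $h>0$, the smoothed loss of Horowitz (1992) and Feng et al. (2022) and its gradient are

$$R^i_h(b)=w(y_i)\int_{y_i(x_i-b^Tz_i)/h}^\infty K(u)\,du,\qquad \nabla R_h^i(b)=w(y_i)\frac{y_iz_i}{h}K\Big(\frac{x_i-b^Tz_i}{h}\Big).$$

Let $R_h(b)=\mathbb ER_h^i(b)$. Split the sample into folds $\mathcal N_1,\dots,\mathcal N_4$ of size $N=\lfloor n/4\rfloor$. The first two folds give a pilot estimator $\hat\beta$ and an approximate inverse Hessian $\hat\Theta$, defined in Section 2.3. As in the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014), form

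$$D_i(h)=\hat\beta-\hat\Theta\nabla R_h^i(\hat\beta).$$

Let $\check\beta(h)$ and $\tilde\beta(h)$ be the averages of $D_i(h)$ over $\mathcal N_3$ and $\mathcal N_4$, respectively.

### 2.2 Multiscale Debiased Test

The test has two tuning constants $A_1,A_2\ge1$. A *level* is a candidate effect size $t\in\{1,\frac12,\frac14,\dots\}$. All sums and unions over $t$ or $t'$ run over levels.

**Step 1: persistence across bandwidths.** Let $\bar r=\lceil\log_2\log d\rceil$, and define

$$h_{t,r}=\frac{2^rA_1}{nt^2},\qquad \mathcal R_t=\big\{j:|\tilde\beta_j(h_{t,r})|\ge t/2\ \text{ for all }r=0,\dots,\bar r\big\}.$$

At the largest bandwidth the noise is so small that a null coordinate survives only if it is heavily biased. Few coordinates are, so the smaller and noisier bandwidths face little multiplicity. Smoothness $\ell_0$ alone makes $\mathcal R_t$ safe to report when

$$t\ge t_0:=A_2k^{-1/2}\{(k/n)^{a_0}+\epsilon_n\}.$$

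For smaller $t$, the bias has to be checked from the data.

**Step 2: shortlists.** Let $\bar m(t)$ be the largest integer $p\ge1$ such that

$$A_2\{(\sqrt p/n)^{a_0}+\epsilon_n\}\le\sqrt k\,t,$$

with $\bar m(t)=0$ if there is none. This is the longest list whose bias we can check at level $t$. Put

$$\mathcal C_t=\{j:|\check\beta_j(h_{t',\bar r})|\ge t'\text{ for some }t'\ge t\}.$$

Let $t_*$ be the largest level with $|\mathcal C_t|\ge\bar m(t)$. It exists because $\bar m(t)=0$ for small $t$. Set $S_t=\mathcal C_t$ for $t>t_*$, and let $S_{t_*}$ be the first $\bar m(t_*)$ elements of $\mathcal C_{t_*}$.

**Step 3: the norm of the bias.** For vectors $W_i$, $i\in\mathcal N_4$, define

$$\mathsf U(W)=\Big\{\frac1{N(N-1)}\sum_{i\ne i'}W_i^TW_{i'}\Big\}_+^{1/2}.$$

For $t\ge t_*$ let $\delta_t=(\sqrt{|S_t|}/n)^{1/(2\ell_0+1)}$. Let $\hat b_{t,r}=\mathsf U(W)$ with

$$W_i=\{D_i(h_{t,r}\vee\delta_t)-D_i(\delta_t)\}_{S_t},$$

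and let $\hat b_{t,r}=0$ if $S_t$ is empty. With $\omega_r=\exp(1-2^r)$, put

$$\hat Q(t)=\Big(\sum_{t'\ge t}\sum_{r=0}^{\bar r}\omega_r\,\hat b_{t',r}^2/t'^2\Big)^{1/2}.$$

**Step 4: rejection.** With $\eta=\sqrt\alpha/32$, report

$$\hat{\mathcal S}=\bigcup_{t\ge t_0}\mathcal R_t\ \ \cup\bigcup_{t\ge t_*:\ \hat Q(t)\le\eta\sqrt k}(\mathcal R_t\cap S_t).\tag{4}$$

The procedure does not use $\ell$, $m$ or $\tau$.

**Remark 1.** Examining many bandwidths goes back to Lepski (1991) and Chaudhuri and Marron (1999). Step 3 is related to the double smoothing of Feng et al. (2024). It estimates the bias of a whole list by a U-statistic, in the manner of Robins and van der Vaart (2006), and needs no smoothness beyond $\ell_0$.

### 2.3 Detailed Implementation

Let $h_0=(s\log d/n)^{1/(2\ell_0+1)}$. The pilot $\hat\beta$ minimizes $\sum_{i\in\mathcal N_1}R^i_{h_0}(b)$ over the set $\mathcal B$ of $s$-sparse vectors with entries in $n^{-2}\mathbb Z\cap[-M,M]$.

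We construct $\hat\Theta$ sequentially. Let $\mathcal U$ be a symmetric set of unit vectors that contains a $1/4$-net of the unit sphere of $\mathbb R^J$ for every $|J|=2s$, with $\log|\mathcal U|\le Cs\log d$. Label $\mathcal N_2$ as $1,\dots,N$ and let $\lambda=h_0^{\ell_0+2}$. For $i=1,\dots,N$:

1. Form the probability vector $\pi_i(u,v)\propto\exp\{\lambda\sum_{i'<i}\xi_{i'}(u,v)\}$ on $\mathcal U^2$.
2. Take a full singular value decomposition $\sum_{u,v}\pi_i(u,v)\,vu^T=U_i\Sigma_iV_i^T$ and set $\Theta_i=MV_iU_i^T$.
3. Record $\xi_i(u,v)=u^T\{I-\Theta_i\nabla^2R^i_{h_0}(\hat\beta)\}v$.

Finally, $\hat\Theta=N^{-1}\sum_i\Theta_i$, so that $\|\hat\Theta\|\le M$. This is an instance of approachability (Blackwell, 1956) with exponential weights (Cesa-Bianchi and Lugosi, 2006).

**Remark 2.** Our results concern statistical optimality. The sets $\mathcal B$ and $\mathcal U$ have size exponential in $s\log d$, and we do not claim that (3) is attainable in polynomial time. Steps 1–4 run in polynomial time and use the pair $(\hat\beta,\hat\Theta)$ only through Lemma 1 below.

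## 3 Theory

### 3.1 Assumptions

Fix $M\ge1$, $\nu\in(0,1)$ and $1<\ell_0\le\bar\ell<\infty$. Let $f(x\mid z)$ be the conditional density of $X$, and let

$$g(x,z)=\mathbb E[w(Y)Y\mid X=x,Z=z]\,f(x\mid z).$$

**Definition 1.** Let $p=\lceil\ell\rceil-1$. A distribution is *$\ell$-smooth* if, for every $z$, the first $p$ derivatives of $g(\cdot,z)$ are bounded by $M$ and the $p$th is Hölder continuous with exponent $\ell-p$ and constant $M$.

**Assumption 1.** We have $w\le M$, $f(x\mid z)\le M$, and $\mathbb E\exp\{(u^TZ)^2/M^2\}\le2$ for all unit vectors $u$.

**Assumption 2.** We have $\|\beta^*\|_0\le s$, $\|\beta^*\|_\infty\le M$, and $R(b)-R(\beta^*)\ge M^{-1}(\|b-\beta^*\|^2\wedge1)$ for all $b$.

The class $\mathcal P_0$ consists of all $\ell_0$-smooth distributions satisfying Assumptions 1 and 2. The next two assumptions hold throughout.

**Assumption 3.** The kernel $K$ is even, continuously differentiable and supported on $[-1,1]$. It satisfies $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le\lceil\bar\ell\rceil$.

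**Assumption 4.** We have $d\ge n$ and $s\log d\le n^{1-\nu}$.

### 3.2 Theoretical Results

Given the first two folds, $D_i(h)$ has mean $\beta^\dagger+B(h)$ for $i\in\mathcal N_3\cup\mathcal N_4$, where

$$\beta^\dagger=\hat\beta-\hat\Theta\nabla R(\hat\beta),\qquad B(h)=\hat\Theta\{\nabla R(\hat\beta)-\nabla R_h(\hat\beta)\}.$$

**Lemma 1.** *Let $P\in\mathcal P_0$ and let $n$ be large.*

*(a) With probability at least $1-3/d$, $\|(\beta^\dagger-\beta^*)_J\|\le C\epsilon_n$ for all $J$ with $|J|\le s$.*

*(b) If $P$ is $\ell$-smooth with $\ell\in[\ell_0,\bar\ell]$, then $\|B(h)\|\le Ch^\ell$ for all $h>0$.*

*(c) Given the first two folds, $\|\mathrm{Cov}\,D_i(h)\|\le C/h$, and for $0<x\le1$,*

$$P\{|\tilde\beta_j(h)-\beta_j^\dagger-B_j(h)|>x\}\le2\exp(-cnhx^2).$$

*The same bound holds for $\check\beta_j(h)$.*

The first theorem gives honesty and power.

**Theorem 1.** *Let $\alpha,\gamma\in(0,1/2)$. There are constants $A_1,A_2,A_3,n_0$, depending only on $(\alpha,\gamma,M,\ell_0,\bar\ell,\nu,K)$, such that the following hold for $n\ge n_0$ and $1\le k\le s$.*

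*(a) The procedure (4) is $(k,\alpha)$-honest.*

*(b) For all $\ell\in[\ell_0,\bar\ell]$, $k\le m\le s$ and $\tau\ge A_3\,\rho_n(k,m,\ell)$,*

$$\inf_{P\in\mathcal P(\ell,m,\tau)}P\{\mathrm{TD}\ge(1-\gamma)m\}\ge1-\gamma .$$

The second shows that no procedure does better, even one that knows $(\ell,m,\tau)$.

**Theorem 2.** *Let $w\equiv1$ or $w\equiv2$, and let $M$ exceed a constant depending on $(\ell_0,\bar\ell)$. Suppose $d\ge s^{2+\nu}$, $m\le s/2$, $1\le k\le\lceil m/8\rceil$ and $\ell\in[\ell_0,\bar\ell]$. For each $\gamma\in(0,1/2)$ there is $c_\gamma>0$ such that, for large $n$ and $0<\tau\le c_\gamma\,\rho_n(k,m,\ell)$, every $(k,\alpha)$-honest procedure satisfies*

$$\inf_{P\in\mathcal P(\ell,m,\tau)}P(\mathrm{TD}\ge m/2)\le\alpha+\gamma .$$

All distributions in the proof have $P(Y=1)=1/2$. Hence $w\equiv2$ is the weight $1/P(Y=y)$ used for the iMCID. These distributions are perturbations of the logistic law $P_\circ=P_\circ(\beta_0)$ given by

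$$Z\sim N(0,I),\qquad V:=X-\beta_0^TZ\sim N(0,1)\text{ independent of }Z,\qquad \mathbb E(Y\mid X,Z)=\tanh V.\tag{5}$$

The next result shows what testing one coefficient at a time can achieve. Call $p_j$ a *valid p-value* if $P(p_j\le x)\le x$ for all $x\in[0,1]$ and all $P\in\mathcal P_0$ with $\beta_j^*=0$.

**Proposition 1.** *Take $w$ and $M$ as in Theorem 2. Let $\beta_0=\tau1_S$ with $|S|\le s$, let $j\in S$, and let $p_j$ be any valid p-value.*

*(a) If $\tau=o(n^{-a_0})$, then $P_\circ(p_j\le x)\le x+o(1)$ uniformly in $x$.*

*(b) If $\tau=o\{(\log d/n)^{a_0}\}$, then $P_\circ(p_j\le d^{-1/2})\to0$.*

When $d\ge s^2$, part (b) covers the Bonferroni cutoff $\alpha/d$ and the Lehmann–Romano cutoff $k\alpha/d$. It also covers the cutoff of Benjamini and Hochberg (1995) whenever their procedure makes at most $\sqrt d$ rejections.

## 4 Multiplicity and Unknown Smoothness

In this section the conditions of Theorem 2 are in force. They are needed only for the lower bounds.

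**Corollary 1 (familywise error).** *Suppose $s\log d\le n^{(\ell_0-1)/(2\ell_0-1)}$ and $m\ge(\log d)^{2\ell_0}$. Then the detection boundary for $k=1$ is $n^{-a_0}$, for every $\ell\in[\ell_0,\bar\ell]$.*

Indeed, the two conditions bound the last and first terms of (3) by $n^{-a_0}$. By Proposition 1(a), a single prespecified hypothesis already requires this effect size.

Now let $\mathrm{FDR}=\mathbb E\{\mathrm{FD}/(|\hat{\mathcal S}|\vee1)\}$ and

$$\rho_n^{\rm FDR}(m,\ell)=\frac1{\sqrt m}\Big\{\Big(\frac{m\log d}n\Big)^a+\Big(\frac{\sqrt m}n\Big)^{a_0}+\epsilon_n\Big\}.$$

Given $q\in(0,1)$ and a target size $m$, run (4) with $k=\lceil qm/4\rceil$ and $\alpha=q/2$. Report the list if it has at least $m/2$ elements, and report nothing otherwise. This version uses $m$, but not $\ell$ or $\tau$.

**Corollary 2 (false discovery rate).** *For large $n$ this procedure has $\mathrm{FDR}\le q$ throughout $\mathcal P_0$. It has the power in Theorem 1(b) when $\tau/\rho_n^{\rm FDR}$ exceeds a constant. Conversely, if $\tau/\rho_n^{\rm FDR}$ is below a small constant, every procedure with $\mathrm{FDR}\le q$ on $\mathcal P_0$ satisfies*

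$$\inf_{P\in\mathcal P(\ell,m,\tau)}P(\mathrm{TD}\ge m/2)\le16q+\gamma.$$

**Corollary 3 (full adaptation).** *Suppose $m\asymp s$ and*

$$\ell_0\ge3/2,\qquad s^{\ell_0+1}(\log d)^{2\ell_0+1}\ge n.\tag{6}$$

*Then for every $\ell\in[\ell_0,\bar\ell]$,*

$$\rho_n^{\rm FDR}(m,\ell)\asymp m^{-1/2}(m\log d/n)^{\ell/(2\ell+1)}.$$

*This is also the boundary when validity is required only at the true smoothness, that is, when $\ell_0=\ell$.*

This holds because (6) gives $(\sqrt s/n)^{a_0}\vee\epsilon_n\le\sqrt{s\log d/n}$. The bound $\bar\ell$ is arbitrary. For very smooth distributions, the exponent therefore comes arbitrarily close to that of the parametric boundary $\sqrt{\log d/n}$.

Table 1 gives an example. Its last entry is smaller even than $n^{-4/9}$, the optimal rate for one coefficient when $\ell=4$ is known.

**Table 1.** Required effect size for $\ell_0=2$, $\ell=4$, $d=n$ and $m\asymp s\asymp n^{1/4}$.

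| Error control | Effect size |
|---|---|
| Bonferroni with any valid p-values | at least $n^{-2/5}(\log n)^{2/5}$ |
| Familywise error, optimal | $n^{-2/5}$ |
| $k\asymp\sqrt m$, optimal | $n^{-33/80}$ |
| False discovery rate, optimal | $n^{-11/24}(\log n)^{4/9}$ |

## 5 Confidence Intervals for the Selected Coefficients

The statistic of Step 3 can also check a fit obtained from any working model. Let $b$ be computed from an independent sample and have support $S$, with $1\le|S|\le s$. Put

$$\delta=(\sqrt{|S|}/n)^{1/(2\ell_0+1)},\qquad e_n=\delta^{\ell_0}+\epsilon_n,$$

and let $\hat e=\mathsf U(W)$ with $W_i=\{D_i(\delta)-b\}_S$.

**Proposition 2.** *For each $\alpha\in(0,1)$ there is a constant $A_4$ such that, for large $n$ and every $P\in\mathcal P_0$, the following holds with probability at least $1-\alpha$. For every $k\ge1$, fewer than $k$ of the intervals*

$$b_j\pm(\hat e+A_4e_n)/\sqrt k,\qquad j\in S,$$

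*miss $\beta_j^*$, and their half-length is at most $(\|b-\beta^*\|+2A_4e_n)/\sqrt k$.*

Suppose that (6) holds, $k\asymp|S|\asymp s$, and $\|b-\beta^*\|=O(\sqrt{s\log d/n})$. This is the usual rate for a correctly specified sparse logistic fit. The intervals then have the parametric length $O(\sqrt{\log d/n})$. Their coverage guarantee holds whether or not the working model is correct.

---

# Supplemental Material

## S1 Proofs of Main Results

Throughout, $n$ is large.

### S1.1 Proof of Lemma 1

Let $\Gamma(x,z)=\int_{-\infty}^xg(x',z)\,dx'$. Up to the same additive constant,

$$R(b)=\mathbb E\,\Gamma(b^TZ,Z),\qquad R_h(b)=\int K(u)\,\mathbb E\,\Gamma(b^TZ+hu,Z)\,du.$$

Thus $\nabla R(b)=\mathbb E[Zg(b^TZ,Z)]$ and $\nabla^2R(b)=\mathbb E[ZZ^T\partial_xg(b^TZ,Z)]$. Expand in $hu$, use Assumption 3, and test against unit vectors. For an $\ell$-smooth law this gives, uniformly in $b$,

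$$|R_h-R|\le Ch^{\ell+1},\qquad\|\nabla R_h-\nabla R\|\le Ch^\ell,\qquad\|\nabla^2R_h-\nabla^2R\|\le Ch^{\ell-1}.\tag{S1}$$

Similarly,

$$\|\nabla^2R(b)\|\le C,\qquad\|\nabla^2R(b)-\nabla^2R(b')\|\le C\|b-b'\|^{(\ell_0-1)\wedge1}.\tag{S2}$$

Assumption 2 gives $\nabla R(\beta^*)=0$ and $\nabla^2R(\beta^*)\succeq2I/M$. Integrating first over $X$ given $Z$, we obtain for unit vectors $u,v$ and integers $p\ge2$ that

$$\mathbb E|u^T\nabla R_h^i(b)|^p\le p!\,C^ph^{1-p},\qquad\mathbb E|u^T\nabla^2R_h^i(b)v|^p\le p!\,C^ph^{1-2p}.\tag{S3}$$

Since $\|\hat\Theta\|\le M$, part (b) follows from (S1). Part (c) follows from (S3) and Bernstein's inequality. It remains to prove (a).

*The pilot.* Let $r_0=h_0^{\ell_0}$ and $\Delta_b=\|b-\beta^*\|\wedge1$. The function $F(x)=\int_{x/h}^\infty K$ satisfies

$$\int\{F(x+y)-F(x)\}^2dx\le y^2h^{-1}\int K^2.$$

Hence the bounded variable $R^i_{h_0}(b)-R^i_{h_0}(\beta^*)$ has second moment at most $C\Delta_b^2/h_0$. By (S1), its mean is within $C\Delta_br_0$ of $R(b)-R(\beta^*)$.

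We have $\log|\mathcal B|\le Cs\log d$ and $s\log d/n=r_0^2h_0$. By Bernstein's inequality, with probability at least $1-1/d$, every $b\in\mathcal B$ satisfies

$$\Big|\frac1N\sum_{i\in\mathcal N_1}\{R^i_{h_0}(b)-R^i_{h_0}(\beta^*)\}-\{R(b)-R(\beta^*)\}\Big|\le C(\Delta_br_0+r_0^2).$$

Some point of $\mathcal B$ lies within $1/n\le r_0$ of $\beta^*$, and there the empirical difference is at most $Cr_0^2$. Assumption 2 now yields $\Delta_{\hat\beta}^2\le C(\Delta_{\hat\beta}r_0+r_0^2)$. Therefore $\|\hat\beta-\beta^*\|\le Cr_0$.

*The inverse Hessian.* Condition on such a first fold and put $\bar H=\nabla^2R_{h_0}(\hat\beta)$. By (S1) and (S2),

$$\|\bar H-\nabla^2R(b)\|\le Ch_0^{\ell_0-1}\quad\text{for all $b$ on the segment from $\beta^*$ to $\hat\beta$.}\tag{S4}$$

In particular $\bar H\succeq I/M$. Given the past, $\xi_i(u,v)$ has mean $\mu_i(u,v)=u^T(I-\Theta_i\bar H)v$. The choice of $\Theta_i$ ensures that

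$$\sum_{u,v}\pi_i(u,v)\mu_i(u,v)=\mathrm{tr}(U_i\Sigma_iV_i^T)-M\,\mathrm{tr}(U_i^T\bar HU_i\Sigma_i)\le\mathrm{tr}\,\Sigma_i-\mathrm{tr}\,\Sigma_i=0.\tag{S5}$$

Because $\lambda/h_0^2\to0$, the bound (S3) gives

$$\mathbb E(e^{\pm\lambda\xi_i}\mid\text{past})\le1\pm\lambda\mu_i+C\lambda^2h_0^{-3}.$$

Also $N\lambda^2h_0^{-3}\le s\log d$. Iterate over $i$, using (S5) for the first of the following two bounds:

$$\mathbb E\sum_{u,v}e^{\lambda\sum_i\xi_i(u,v)}\le|\mathcal U|^2e^{Cs\log d},\qquad\mathbb E\sum_{u,v}e^{\lambda\sum_i(\mu_i-\xi_i)(u,v)}\le|\mathcal U|^2e^{Cs\log d}.$$

By Markov's inequality, with probability at least $1-2/d$, all $u,v\in\mathcal U$ satisfy

$$u^T(I-\hat\Theta\bar H)v=\frac1N\sum_i\mu_i(u,v)\le\frac{Cs\log d}{N\lambda}\le Ch_0^{\ell_0-1}.$$

The net property extends this to all $2s$-sparse unit vectors, at the cost of a factor 2.

*Conclusion.* Write

$$\beta^\dagger-\beta^*=(I-\hat\Theta\bar H)(\hat\beta-\beta^*)+\hat\Theta\{\bar H(\hat\beta-\beta^*)-\nabla R(\hat\beta)\}.$$

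The vector $\hat\beta-\beta^*$ is $2s$-sparse, so the first term restricted to $J$ has norm at most $Ch_0^{\ell_0-1}r_0=C\epsilon_n$. The second term obeys the same bound by (S4). ∎

### S1.2 Proof of Theorem 1

We use the following lemma, proved in Section S2.

**Lemma S1.** *If the $W_i\in\mathbb R^p$ are i.i.d. with mean $\mu$ and $\|\mathrm{Cov}\,W_i\|\le\sigma^2$, then*

$$\mathbb E\{\mathsf U(W)-\|\mu\|\}^2\le C\sqrt p\,\sigma^2/N.$$

Condition on the first two folds, within the event of Lemma 1(a). We choose $A_1$, $A_2$ and $A_3$ in that order. The constants $C$ do not depend on them. We first establish four estimates.

*Noise.* By Lemma 1(c), we can fix $A_1$ so that, for all $j,t,r$,

$$P\{|\tilde\beta_j(h_{t,r})-\beta_j^\dagger-B_j(h_{t,r})|>t/8\}\le\varpi_r:=\gamma^2\exp(-2^{r+2}),\tag{S6}$$

and likewise for $\check\beta$. Note that $\sum_r\varpi_r\le\gamma^2/50$, that $\varpi_{\bar r}\le d^{-4}$, and that $\varpi_{r-1}\le\omega_r$.

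*Nuisance error.* Every level contributing to (4) is at least $t_{\min}=A_2\epsilon_n/\sqrt k$. There are at most $C\log n$ such levels. Let

$$I_0=\{j:|\beta_j^\dagger-\beta_j^*|>t_{\min}/16\}.$$

By Lemma 1(a), a subset of $I_0$ with at most $s$ elements has at most $Ck/A_2^2$ elements. For large $A_2$ this is less than $s$, so

$$|I_0|\le Ck/A_2^2.\tag{S7}$$

*Smoothing bias.* For an $\ell$-smooth law and any $x>0$, Lemma 1(b) and geometric summation give

$$\sum_{t\ge x}\sum_r\omega_r\frac{\|B(h_{t,r})\|^2}{t^2}\le\frac{CA_1^{2\ell}}{n^{2\ell}x^{4\ell+2}}=CA_1^{2\ell}\,k\,\Big\{\frac{(k/n)^a}{\sqrt k\,x}\Big\}^{4\ell+2}.\tag{S8}$$

*Estimated bias.* Condition also on the third fold. Define $Q(t)$ like $\hat Q(t)$, with $b_{t,r}=\|B(h_{t,r})_{S_t}\|$ in place of $\hat b_{t,r}$.

The vectors $W_i$ of Step 3 have covariance norm at most $C/\delta_t$. By Lemma 1(b), $\|\mathbb EW_i\|$ is within $C\delta_t^{\ell_0}$ of $b_{t,r}$, whether or not $h_{t,r}>\delta_t$. Lemma S1 gives

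$$\mathbb E(\hat b_{t,r}-b_{t,r})^2\le C(\sqrt{|S_t|}/n)^{2a_0}.$$

We have $|S_{t_*}|=\bar m(t_*)$, and $|S_t|\le|\mathcal C_{2t_*}|<\bar m(2t_*)$ for $t>t_*$. Hence $(\sqrt{|S_t|}/n)^{a_0}\le2\sqrt k\,t_*/A_2$ for all $t\ge t_*$. By the triangle inequality,

$$\mathbb E\max_{t\ge t_*}\{\hat Q(t)-Q(t)\}^2\le\sum_{t\ge t_*}\sum_r\omega_r\frac{\mathbb E(\hat b_{t,r}-b_{t,r})^2}{t^2}\le\frac{Ck}{A_2^2}.$$

For large $A_2$, the event

$$\mathcal E=\Big\{\max_{t\ge t_*}|\hat Q(t)-Q(t)|\le\eta\sqrt k/2\Big\}$$

therefore has conditional probability at least $1-(\alpha\wedge\gamma)/4$.

**Proof of (a).** Let $j\notin I_0$ with $\beta_j^*=0$, and let $t\ge t_{\min}$. We claim that

$$P(j\in\mathcal R_t)\le d^{-4}+64\sum_r\omega_rB_j(h_{t,r})^2/t^2.\tag{S9}$$

By (S6), $P(j\in\mathcal R_t)\le\varpi_r$ for every $r$ with $|B_j(h_{t,r})|\le t/8$. If this includes $\bar r$, the claim follows. Otherwise let $r$ be the first index with $|B_j(h_{t,r})|>t/8$. The probability is at most $1=\omega_0$ if $r=0$, and at most $\varpi_{r-1}\le\omega_r$ if $r\ge1$. In both cases the $r$th term on the right of (S9) exceeds $\omega_r$. This proves the claim.

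Define $\mathcal S^\circ$ as in (4), with the condition $Q(t)\le2\eta\sqrt k$ in place of $\hat Q(t)\le\eta\sqrt k$. Then $\hat{\mathcal S}\subset\mathcal S^\circ$ on $\mathcal E$. The levels and shortlists used by $\mathcal S^\circ$ are determined by the first three folds.

Sum (S9) over these levels and coordinates. Apply (S7), and apply (S8) with $\ell=\ell_0$ and $x=t_0$. The conditional expected number of nulls in $\mathcal S^\circ$ is at most

$$\frac{Ck}{A_2^2}+\frac{C\log n}{d^3}+\frac{CA_1^{2\ell_0}k}{A_2^{4\ell_0+2}}+256\eta^2k.$$

The last term is $\alpha k/4$, so the sum is at most $\alpha k/2$ for large $A_2$ and $n$. Markov's inequality gives

$$P(\mathrm{FD}\ge k)\le\alpha/2+\alpha/4+3/d\le\alpha.$$

**Proof of (b).** We may take $\tau=A_3\rho_n$, which tends to zero. Choose a level $t\in(\tau/4,\tau/2]$. If $A_3\ge4A_2$, then $t\ge t_{\min}$.

Let $I_1$ be the set of $j$ such that $|B_j(2^{-i}h_{t,\bar r})|>t/16$ for some integer $i\ge0$. By Lemma 1(b),

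$$|I_1|\le\frac{Ch_{t,\bar r}^{2\ell}}{t^2}\le CA_1^{2\ell}\,m\,\Big\{\frac{(m\log d/n)^a}{\sqrt m\,t}\Big\}^{4\ell+2}.$$

Together with (S7) and $k\le m$, this shows that $\mathcal I=I_0\cup I_1$ has at most $\gamma m/4$ elements for large $A_2$ and $A_3$. Every $h_{t',r}$ with $t'\ge t$ has the form $2^{-i}h_{t,\bar r}$. Hence

$$|\beta_j^\dagger+B_j(h_{t',r})-\beta_j^*|\le t'/8\qquad\text{for }j\notin\mathcal I,\ t'\ge t,\ 0\le r\le\bar r.\tag{S10}$$

We now find a level $t_1\ge t$ and a set $\mathcal G$, both determined by the first three folds, such that:

- $\mathcal G\cap\mathcal I=\emptyset$ and $|\mathcal G|\ge(1-\gamma/4)m$;
- $|\beta_j^*|\ge3t_1/4$ for $j\in\mathcal G$;
- $\mathcal G\cap\mathcal R_{t_1}\subset\hat{\mathcal S}$ on $\mathcal E$.

If $k\le\sqrt m$, then $t\ge t_0$. Take $t_1=t$ and $\mathcal G=\{j:|\beta_j^*|\ge\tau\}\setminus\mathcal I$.

If $k>\sqrt m$, then $\bar m(t)\ge m$. Take $t_1=t\vee t_*$ and $\mathcal G=S_{t_1}\setminus\mathcal I$. By (S6) and (S10), outside a third-fold event of probability at most $Cd^{-3}\log n$,

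$$|\check\beta_j(h_{t',\bar r})-\beta_j^*|\le t'/4\qquad\text{for all }j\notin\mathcal I,\ t'\ge t.$$

This gives the second property. For the first, if $t>t_*$ then $S_t=\mathcal C_t$ contains every $j\notin\mathcal I$ with $|\beta_j^*|\ge\tau$. If $t\le t_*$, then $|S_{t_*}|=\bar m(t_*)\ge\bar m(t)\ge m$. For the third, (S8) gives $Q(t_1)\le\eta\sqrt k/2$ for large $A_3$, so $\hat Q(t_1)\le\eta\sqrt k$ on $\mathcal E$.

By (S6) and (S10), each $j\in\mathcal G$ lies outside $\mathcal R_{t_1}$ with conditional probability at most $\gamma^2/50$. By Markov's inequality, more than $\gamma|\mathcal G|/2$ of them do so with probability at most $\gamma/25$. Therefore

$$\mathrm{TD}\ge(1-\gamma/2)(1-\gamma/4)m\ge(1-\gamma)m$$

outside an event of probability at most $\gamma/25+\gamma/4+o(1)\le\gamma$. ∎

### S1.3 Proof of Theorem 2

All four terms come from one family of perturbations of (5), constructed in Section S2. We use the chi-square mixture method (Ingster and Suslina, 2003). Hiding a shift $\theta$ in the product of two sparse perturbations is analogous to the argument of Cai and Guo (2017) for linear regression.

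**Lemma S2.** *Take $w$ and $M$ as in Theorem 2. Let $\ell'\in[\ell_0,\bar\ell]$, $0<\zeta\le n^{-\nu/4}$, and $\beta_0,\theta\in\mathbb R^d$ with $\|\theta\|\le\zeta^{2-1/\ell'}$. For each unit vector $u\perp\theta$ there are laws $P_u$ and $\bar P_u$, with the same $(X,Z)$-marginal as $P_\circ$, that have the following properties.*

*(a) $P_u$ is an $\ell'$-smooth binary response model with $\beta^*=\beta_0+\zeta u-\theta$. It belongs to $\mathcal P_0$ if this vector is $s$-sparse with entries bounded by $M$. The same holds for $P_\circ$, with $\beta^*=\beta_0$.*

*(b) $P_u^n$ and $\bar P_u^n$ coincide on an event that depends only on $z_1,\dots,z_n$ and has probability $1-o(1)$, uniformly in the parameters.*

*(c) Put $\kappa=C_1n\zeta^{2+1/\ell'}$ for a suitable constant $C_1$. Both Kullback–Leibler divergences between $\bar P_u^n$ and $P_\circ^n$ are at most $\kappa$. For independent draws $u,u'$ from any prior,*

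$$1+\chi^2(\mathbb E_u\bar P_u^n,\ P_\circ^n)\le\mathbb E\exp(\kappa|u^Tu'|).$$

We use two standard inequalities. For any event $E$, data processing gives

$$\mathbb P(E)\log\{1/\mathbb Q(E)\}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2.\tag{S11}$$

If $J$ is a uniform $p$-subset of $S$, $F\subset S$ and $x>0$, then Theorem 4 of Hoeffding (1963) gives

$$\mathbb E\,x^{|F\cap J|}\le\{1+(x-1)|F|/|S|\}^p.\tag{S12}$$

*Sparse priors.* Let $u=1_J/\sqrt p$, where $p\le s$ and $J$ is a uniform $p$-subset of a set of at least $d/2$ coordinates. Put $c_\nu=\nu/(4+2\nu)$, so that $s^2\le d^{1-2c_\nu}$. By (S12),

$$\kappa\le c_\nu\,p\log d\quad\Longrightarrow\quad\mathbb E\exp(\kappa|u^Tu'|)\le\exp(2s^2d^{c_\nu-1})\to1.\tag{S13}$$

*Hidden nulls.* Let $k_0=\lceil400/\gamma\rceil$ and $\bar k=(k_0k)\wedge m$. Draw a uniform $\bar k$-subset $J$ of a set $S$. Let $J^-$ keep each element of $J$ independently with probability $1/2$.

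Fix $F\subset S$ with $|F|\ge m/2$. Markov's inequality and (S12) with $x=(1+e^{-1})/2$ give

$$\mathbb P(|F\cap J|<k)\le\mathbb P(|F\cap J^-|<k)\le\exp\{k-1-0.3\,\bar k|F|/|S|\}\le e^{-\bar k/40}.\tag{S14}$$

The last step holds if $\bar k=k_0k$ and $|S|\le2m$. It also holds if $\bar k=m=|S|$, because $k-1\le m/8$.

It suffices to prove the theorem when $\tau$ is at most $c_*$ times one of the four terms of (3), for a small constant $c_*$ depending on $\gamma$. In each case below, $\zeta=O\{(s\log d/n)^{1/3}\}$, so $\zeta\le n^{-\nu/4}$ as required.

**First term.** Take $\ell'=\ell$ and $\beta_0=\theta=0$. Let $\zeta u$ equal $\tau$ on a uniform $m$-subset of $\{1,\dots,d\}$ and zero elsewhere. Then $P_u\in\mathcal P(\ell,m,\tau)$ and $\kappa\le C_1c_*^2m\log d$, so (S13) applies.

Under $P_\circ$ all hypotheses are null, and honesty gives $P_\circ(|\hat{\mathcal S}|\ge m/2)\le\alpha$. Hence $\mathbb E_uP_u(\mathrm{TD}\ge m/2)\le\alpha+o(1)$.

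**Second term.** If $k_0k>m$, this term is at most $\sqrt{k_0}$ times the first, and the previous case applies.

Otherwise $\bar k=k_0k$. Take $|S|=m+\bar k$, $\beta_0=\tau1_S$, $\theta=0$, $\ell'=\ell$ and $\zeta u=-\tau1_J$. Then $P_u\in\mathcal P(\ell,m,\tau)$, and $\kappa\le\gamma\bar k/400$ for small $c_*$. Consider the event

$$E=\{|\hat{\mathcal S}\cap S|\ge m/2,\ |\hat{\mathcal S}\cap J|<k\}.$$

If the data are drawn from $P_\circ$ independently of $J$, then $E$ has probability at most $e^{-\bar k/40}$ by (S14). Applying (S11) to the joint laws of $J$ and the data gives

$$\mathbb E_u\bar P_u(E)\le40(\kappa+\log2)/\bar k\le\gamma/4.\tag{S15}$$

Under $P_u$, the event $\mathrm{TD}\ge m/2$ implies $E$ or $\mathrm{FD}\ge k$. Thus $\mathbb E_uP_u(\mathrm{TD}\ge m/2)\le\alpha+\gamma/4+o(1)$.

In the remaining cases take $|S|=m$, $\beta_0=\tau1_S$ and $\ell'=\ell_0$. Then $P_\circ\in\mathcal P(\ell,m,\tau)$, and we bound $P_\circ(|\hat{\mathcal S}\cap S|\ge m/2)$.

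**Third term.** Set $\theta=0$. If $m<k_0$, take $\zeta u=-\beta_0$. All hypotheses are then null under $P_u$, and $\kappa\le\gamma^2/2$ for small $c_*$. Pinsker's inequality gives the claim.

If $m\ge k_0$, take $\zeta u=\tau(1_{J\setminus J^-}-1_{J^-})$. The coordinates in $J^-$ are null under $P_u$. We have $\kappa\le c'(k\wedge\sqrt m)$, where $c'\le1$ can be made arbitrarily small through $c_*$.

The variable $\bar k\,u^Tu'$ is a sum of $|J\cap J'|$ independent signs. With $x=(k\wedge\sqrt m)/\bar k\le1$, inequality (S12) gives

$$\mathbb E\,e^{(k\wedge\sqrt m)|u^Tu'|}\le2\,\mathbb E(\cosh x)^{|J\cap J'|}\le2\exp(x^2\bar k^2/m)\le2e.$$

By Jensen's inequality, $1+\chi^2\le(2e)^{c'}$. For small $c'$, the mixture is therefore within $\gamma/4$ of $P_\circ^n$ in total variation.

Since $\bar k\ge k_0$, the bound (S15) also holds here, with $J^-$ in place of $J$ in the definition of $E$. Hence

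$$P_\circ(|\hat{\mathcal S}\cap S|\ge m/2)\le\gamma/4+\gamma/4+\alpha+o(1).$$

**Fourth term.** Fix a $\bar k$-subset $J\subset S$ and let $\theta=\tau1_J$. Draw $u$ from the sparse prior on $S^c$ with $p=\lceil s/2\rceil$. Take $\zeta=c_1(s\log d/n)^{a_0}$, with $c_1\le1$ small enough for (S13). For small $c_*$,

$$\|\theta\|\le c_*\sqrt{k_0}\,\epsilon_n\le c_1^2\epsilon_n\le\zeta^{2-1/\ell_0}.$$

Each $P_u$ lies in $\mathcal P_0$ and has zero coefficients on $J$. Honesty and (S13) give $P_\circ(|\hat{\mathcal S}\cap J|\ge k)\le\alpha+o(1)$, uniformly in $J$.

If $\bar k=m$, then $J=S$ and the claim follows. Otherwise, average over $J$ and use (S14) to get

$$P_\circ(|\hat{\mathcal S}\cap S|\ge m/2)\le\alpha+e^{-k_0/40}+o(1)\le\alpha+\gamma.\qquad∎$$

### S1.4 Proofs of Proposition 1, Corollary 2 and Proposition 2

**Proposition 1.** Apply Lemma S2 with $\ell'=\ell_0$, $\theta=0$ and $\zeta u=-\tau1_{\{j\}}$. Then $H_{0j}$ holds under $P_u$.

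In (a) we have $\kappa\to0$, and Pinsker's inequality applies.

In (b) we have $\kappa=o(\log d)$. Let $E$ be the intersection of $\{p_j\le d^{-1/2}\}$ with the event in Lemma S2(b). Then $\bar P_u(E)=P_u(E)\le d^{-1/2}$. By (S11), $P_\circ(E)\le2(\kappa+\log2)/\log d\to0$. ∎

**Corollary 2.** If a nonempty list is reported and $\mathrm{FD}<k$, its proportion of false discoveries is at most $q/2$. Hence $\mathrm{FDR}\le q/2+\alpha=q$. Power follows from Theorem 1, because $\rho_n(k,m,\ell)\asymp\rho_n^{\rm FDR}(m,\ell)$ when $k\asymp m$.

For the converse, take any procedure with $\mathrm{FDR}\le q$. Whenever its list has more than $m$ elements, replace it by a uniform $m$-subset. The new counts satisfy $\mathbb E\,\mathrm{FD}'\le qm$, so the new procedure is $(k,8q)$-honest for $k=\lceil m/8\rceil$. If $\mathrm{TD}\ge m/2$, then either $\mathrm{TD}'\ge m/2$ or $\mathrm{FD}'\ge k$. Theorem 2 gives the bound $(8q+\gamma)+8q$. ∎

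**Proposition 2.** Condition on $b$ and on the first two folds, within the event of Lemma 1(a). By Lemma 1, $\|\mathbb EW_i\|$ is within $Ce_n$ of $\|(b-\beta^*)_S\|$. Lemma S1 and Markov's inequality then give

$$\big|\hat e-\|(b-\beta^*)_S\|\big|\le A_4e_n$$

with overall probability at least $1-\alpha$. A vector of norm at most $x$ has fewer than $k$ entries exceeding $x/\sqrt k$ in absolute value. Both claims follow. ∎

## S2 Proofs of Additional Technical Lemmas

### S2.1 Proof of Lemma S1

Let $T$ be the U-statistic inside $\mathsf U(W)$. Put $\Sigma=\mathrm{Cov}\,W_i$ and $v=\sqrt p\,\sigma^2/N$. Then $\mathbb ET=\|\mu\|^2$ and

$$\mathrm{Var}\,T=\frac{4\mu^T\Sigma\mu}N+\frac{2\,\mathrm{tr}(\Sigma^2)}{N(N-1)}\le4(\|\mu\|^2v+v^2).$$

The quantity $(\sqrt{T_+}-\|\mu\|)^2$ is at most $|T-\|\mu\|^2|$, and also at most $(T-\|\mu\|^2)^2/\|\mu\|^2$. Use the first bound if $\|\mu\|^2\le v$ and the second otherwise. ∎

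### S2.2 Proof of Lemma S2

*Construction.* Let $U=u^TZ$ and $W=\theta^TZ/\|\theta\|$, with $W=0$ if $\theta=0$. The variables $U$, $W$ and $V$ are independent. Put

$$T=\zeta U-\theta^TZ,\qquad h=\zeta^{1/\ell'},\qquad h_1=h(1+|U|)^{1/\ell'},\qquad h_2=h(1+|W|)^{1/(\ell'-1)}.$$

Let $\Omega=\{|U|\vee|W|\le\log n\}$. Both $h$ and $\zeta/h$ are polynomially small in $n$. On $\Omega$ we therefore have $|T|\le h\le h_1\wedge h_2$ and $h_1\vee h_2=o(1)$.

Fix an even $C^\infty$ function $\psi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$\sigma(U)=\mathrm{sign}(U)\,1\{|U|\le1\},\qquad\varrho(W)=-\frac{\mathbb E[\tanh(T)\,1\{|U|\le\log n\}\mid W]}{\zeta\,\mathbb E[U\sigma(U)]}.$$

Since $\tanh$ is odd and 1-Lipschitz,

$$|\varrho(W)|\le C\|\theta\||W|/\zeta\le Ch_2^{\ell'-1}.$$

For $v\in\mathbb R$, let $G=(G_1+G_2)1_\Omega$, where

$$G_1=-\tanh(\zeta U)\,\psi(v/h_1),$$

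$$G_2=\big\{\tanh(\zeta U)-\tanh T+\varrho(W)\sigma(U)(v-T)\big\}\psi(v/h_2).$$

Under $\bar P_u$, set $\mathbb E(Y\mid V=v,Z)=\tanh v+G$. Under $P_u$, use the same function on $\Omega$, and use $\tanh(v-T)$ off $\Omega$. Both functions are odd in $(v,z)$, so $P(Y=1)=1/2$. Part (b) holds because $nP(\Omega^c)\to0$.

*Proof of (a).* On $\Omega$, the expression in braces in $G_2$ is affine in $v$. Its slope is at most $Ch_2^{\ell'-1}$ in absolute value, and its intercept is at most $\|\theta\||W|+|\varrho(W)|h\le Ch_2^{\ell'}$. Also $|\tanh(\zeta U)|\le h_1^{\ell'}$. Thus $G_i$ vanishes for $|v|>2h_i$, and

$$|\partial_v^jG_i|\le Ch_i^{\ell'-j},\qquad i=1,2,\quad0\le j\le\lceil\bar\ell\rceil.\tag{S16}$$

Interpolating between consecutive derivatives shows that $G$ has bounded Hölder norms of orders $\ell'$ and $\ell_0$. The function $g$ is the product of $w$, the regression function and the standard normal density of $v$. So $P_u$ is both $\ell'$-smooth and $\ell_0$-smooth for large $M$.

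By (S16), $G$ and $\partial_vG$ are $o(1)$ and vanish outside an $o(1)$ neighborhood of zero. The regression function of $P_u$ therefore increases from $-1$ to $1$, with derivative at least $c$ on $[T-1,T+1]$. It vanishes at $v=T$, since on $\Omega$ both cutoff functions equal 1 there. Hence $P_u$ is a binary response model with $\beta^*=\beta_0+\zeta u-\theta$. Moreover,

$$R(b)-R(\beta^*)\ge c\,\mathbb E\big[\{|(b-\beta^*)^TZ|^2\wedge1\}1_\Omega\big]\ge c(\|b-\beta^*\|^2\wedge1).$$

Assumption 1 is immediate. The same verification with $G=T=0$ applies to $P_\circ$.

*Proof of (c).* The term $G_1$ is odd in $U$. Using $\mathbb E\sigma(U)=0$ and the definition of $\varrho$, we obtain

$$\mathbb E(G\mid V,W)=0.\tag{S17}$$

By (S16) and the finiteness of Gaussian moments,

$$\mathbb EG^2\le C\,\mathbb E(h_1^{2\ell'+1}+h_2^{2\ell'+1})\le C\zeta^{2+1/\ell'}.$$

Wherever $G\ne0$, the regression functions of $\bar P_u$ and $P_\circ$ lie in $[-1/2,1/2]$. Both one-observation chi-square divergences are therefore at most $2\,\mathbb EG^2$. This proves the Kullback–Leibler bounds.

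Let $L_u=d\bar P_u/dP_\circ$, and write $G_u$ to show the dependence on $u$. Summing over $Y$ gives

$$\mathbb E_\circ(L_uL_{u'})=1+\mathbb E\frac{G_uG_{u'}}{1-\tanh^2V}.$$

Given $(V,W)$, the variables $u^TZ$ and $u'^TZ$ are jointly Gaussian, standardized, and have correlation $u^Tu'$. The inequality of Gebelein (1941) states that any two square-integrable functions of such variables, one of each, have absolute correlation at most $|u^Tu'|$. By (S17),

$$\mathbb E_\circ(L_uL_{u'})\le1+C|u^Tu'|\,\zeta^{2+1/\ell'}.$$

Raising this to the power $n$ and averaging over $u$ and $u'$ completes the proof. ∎
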